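\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\logit}{\operatorname{logit}}

\title{Convergence Rates of a Blockmodel Semidefinite Program with Empty Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi's semidefinite program fits a stochastic blockmodel of any prescribed structure, and natural structures often have classes that contain no nodes. We determine what these empty classes cost. For every structure and almost all parameter values, the error of the program is either exponentially small in the average degree $d$, or of exact order $d^{-\beta}$ for a rational $\beta\ge 1/2$. The exponent is determined by a semidefinite program of constant size. Every rational $\beta\geq 1/2$ occurs, in correctly specified models where maximum likelihood is exponentially accurate. The rates $d^{-1}$ and $d^{-1/2}$ already occur for two overlapping groups of communities. In particular, the rate that Choi obtained from Grothendieck's inequality is sharp for his randomized estimator.
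\end{abstract}

\section{Introduction}

Semidefinite programming is a standard tool for estimating the stochastic blockmodel \cite{holland}. For community detection in a network of average degree $d$, Gu\'edon and Vershynin \cite{gv} used Grothendieck's inequality to bound the error of a semidefinite program by $O(d^{-1/2})$. Fei and Chen \cite{fc1,fc2} later showed that the error is exponentially small in $d$, so that in this setting the polynomial rate was an artifact of the proof.

Choi \cite{choi} introduced a program that accepts an arbitrary matrix of connection probabilities, and proved the rate $O(d^{-1/2})$ for it. His program is fastest when this matrix belongs to an association scheme, which gives the user a reason to include classes that may be empty. His model of overlapping communities has a class for every combination of two memberships, whether or not the combination occurs. His latent space example enlarges a cube to a torus, adding classes that no node occupies.

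In this paper we ask whether empty classes affect the rate of convergence, and we find that they can change it completely. Consider two overlapping groups of three communities, so that there are nine classes. If all nine are occupied, the program has exponentially small error. Suppose instead that only four are occupied, forming three disjoint communities and an overlap between two of them. Then the error has exact order $d^{-1/2}$, and the relaxation fails to be exact at any degree $1\ll d\ll n$. Maximum likelihood over the same nine classes is still exact once $d\ge C\log n$.

More generally, we reduce the rate to a program whose size does not depend on $n$. Outside a null set of parameters, the possible rates are the exponential rate and the powers $d^{-\beta}$ with rational $\beta\ge1/2$, and all of them occur.

Section \ref{sec:form} describes the model, the program and earlier work. Section \ref{sec:conv} gives the general convergence results. Section \ref{sec:ex} computes the exponent in examples. The appendices contain the proofs.

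\section{Problem Formulation}\label{sec:form}

This section recalls the setting of \cite{choi} and defines the errors that we study.

\subsection{Preliminary Notation}

For a matrix $M$ divided into $K\times K$ blocks, $M^{(ij)}$ is the block in position $(i,j)$ and $M^{(ij)}_{ab}$ is an entry of that block. We write $\one$ and $J$ for all-ones vectors and matrices, $|x|$ for the $\ell_1$ norm of a vector, and $\|\cdot\|$ for the Euclidean and operator norms. The order $\ge$ is entrywise and $\succeq$ is the semidefinite order. Positive constants $c,C$ depend only on the fixed model parameters and may change between lines. The relation $f\asymp g$ means $cg\le f\le Cg$. An event holds \emph{with high probability} if its probability tends to one.

\subsection{Generative Model}

Let $\pi$ be a distribution on $[K]$, and let $B\in(0,\infty)^{K\times K}$ be symmetric and not constant. The classes $z_1,\dots,z_n$ are drawn independently from $\pi$. Given $z$, the adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent with
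\[
A_{ij}\sim\operatorname{Bernoulli}(\theta_{z_iz_j}),\qquad \theta=\alpha B .
\]
We put $d=n\alpha$. The classes in $S=\{s:\pi_s>0\}$ are \emph{occupied}, and the others are \emph{empty}.

\subsection{Semidefinite Program}

We give the program the true matrix $B$. Let $\hat\alpha$ be the edge density of $A$, let $\hat\theta=\hat\alpha B$, and let
\[
F^{(ij)}_{ab}=A_{ij}\log\hat\theta_{ab}+(1-A_{ij})\log(1-\hat\theta_{ab}).
\]
The likelihood problem of \cite{choi} and its relaxation are
\begin{gather}
\max_{z'\in[K]^n}\ \sum_{i,j=1}^n F^{(ij)}_{z'_iz'_j},\label{eq:ml}\\
\max_{X\in\mathcal X}\ \ip{F,X},\qquad
\mathcal X=\{X\in\mathbb R^{nK\times nK}: X\succeq0,\ X\ge0,\ \ip{J,X^{(ij)}}=1\ \ \forall i,j\}.\label{eq:sdp}
\end{gather}
Throughout, $\hat X$ is any solution of \eqref{eq:sdp}.

\subsection{Estimators and Errors}

Each block $\hat X^{(ij)}$ is a distribution on $[K]^2$. Choi's randomized estimate draws $(a,b)$ from this distribution, independently for each $i<j$, and sets $\tilde P_{ij}=\hat\theta_{ab}$. His MAP estimate $\hat P_{ij}$ is the most probable value of $\tilde P_{ij}$. For comparison, let $P^{\rm ML}_{ij}=\hat\theta_{z'_iz'_j}$, where $z'$ solves \eqref{eq:ml}.

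For an estimate $Q$, the fractions of incorrect dyads and of incorrect edges are
\[
\err(Q)=\frac{\sum_{i<j}1\{Q_{ij}\ne\hat\theta_{z_iz_j}\}}{\binom n2},\qquad
\err_A(Q)=\frac{\sum_{i<j}A_{ij}1\{Q_{ij}\ne\hat\theta_{z_iz_j}\}}{\sum_{i<j}A_{ij}} .
\]
Theorem 2 of \cite{choi}, whose assumptions allow empty classes, bounds $\err(\tilde P)$ and $\err(\hat P)$ by $O_P(d^{-1/2})$. Given $\hat X$, the mean of $\err(\tilde P)$ is the average mass that $\hat X$ puts on incorrect values. It is thus the analogue of the entrywise $\ell_1$ error in \cite{fc1,fc2}. We also track $\err_A$, because edges are a vanishing fraction of the dyads but carry a constant share of the likelihood.

\subsection{Discussion}

\paragraph{Related Work} For assortative models, semidefinite programs are known to achieve exact recovery \cite{hwx1,pw,al} and exponential error rates \cite{fc1,fc2}. Cifuentes and Li \cite{cl} prove exactness for the related non-unique games program over finite groups. Known failures arise when the number of communities grows \cite{hwx2}, or when a program designed for a symmetric model is applied to an asymmetric one \cite{gp}.

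The closest two-sided result is due to Guo, Fang and Lu \cite{gfl}. They find the error exponent of an inexact relaxation with logarithmically many communities. That error is caused by rare nodes, and is exponentially small in the within-community degree. In our examples the number of classes is fixed and the model is correct. We know of no earlier lower bound that is polynomial in $d$ in this situation.

Our upper bound builds on the approach of Fei and Chen \cite{fc1}, who control one part of the noise through $\ell_1$ norms and another through a trace. Our lower bound perturbs a feasible point by a multiple of the adjacency matrix, a device also used in \cite{hwx2}. H\"older error bounds for semidefinite systems, and the use of chains of quadratic inequalities to produce small exponents, go back to Sturm \cite{sturm}; see \cite{hu} for relaxations of binary programs. The link of our chain is modelled on Hardy's paradox \cite{hardy}. Finally, surplus components are known to slow the estimation of mixtures \cite{chen}. That effect is statistical, whereas the one studied here is caused by the relaxation.

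\section{Convergence Analysis}\label{sec:conv}

Section \ref{sec:prelim} defines a reduced program and its exponent. Section \ref{sec:as} lists our conditions. Section \ref{sec:res} states the results, whose proofs are in Appendices \ref{app:A} and \ref{app:B}.

\subsection{Preliminaries}\label{sec:prelim}

Let $\lambda_1,\dots,\lambda_m$ be the distinct entries of $B$, and write $B_{ab}=\lambda_{\chi(a,b)}$. We call $\chi$ the \emph{structure} of $B$. Let $R_r$ be the indicator matrix of $\{\chi=r\}$, and let
\[
\mathcal I=\{(s,t,r): s,t\in S,\ r\ne\chi(s,t)\}
\]
index the possible kinds of error.

Let $\mathcal W$ be the feasible set of \eqref{eq:sdp} for a network with one node per occupied class. Thus $W\in\mathcal W$ has $K\times K$ blocks $W^{(st)}$ for $s,t\in S$. The diagonal blocks have Laplacians
\[
\Lambda_s=\diag(W^{(ss)}\one)-W^{(ss)}=\sum_{a<b}W^{(ss)}_{ab}(e_a-e_b)(e_a-e_b)^T .
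\]
For $\tau>0$, let $\mathcal Z(\tau)$ be the set of pairs $(W,N)$ such that $W\in\mathcal W$, $N$ is symmetric, $W+N\ge0$, and
\begin{equation}\label{eq:Z}
(u^TN^{(st)}v)^2\le\tau^2\,(u^T\Lambda_su)(v^T\Lambda_tv)\qquad\forall\, u,v\in\mathbb R^K,\ s,t\in S .
\end{equation}
Condition \eqref{eq:Z} is the linear matrix inequality
$\left[\begin{smallmatrix}\tau\Lambda_s&N^{(st)}\\N^{(ts)}&\tau\Lambda_t\end{smallmatrix}\right]\succeq0$.
In the proofs, $W$ describes a typical dyad and $W+N$ a typical edge. The matrix $\Lambda_s$ limits how much the nodes of class $s$ can differ from one another, and $\tau$ has order $d^{-1/2}$.

The \emph{error vector} $x(W,N)=(w,y)\in\mathbb R_+^{\mathcal I}\times\mathbb R_+^{\mathcal I}$ has entries
\[
w_{str}=\ip{R_r,W^{(st)}},\qquad y_{str}=\ip{R_r,W^{(st)}+N^{(st)}}.
\]
Its gain in likelihood is
\[
\ell(w,y)=\sum_{(s,t,r)\in\mathcal I}\pi_s\pi_t\Big[B_{st}\log\frac{\lambda_r}{B_{st}}\;y_{str}-(\lambda_r-B_{st})\,w_{str}\Big].
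\]
For $\kappa\ge0$, the \emph{reduced program} is
\begin{equation}\label{eq:g}
g_\kappa(\tau)=\max\{\ell(x)+\kappa|x| : x=x(W,N),\ (W,N)\in\mathcal Z(\tau)\}.
\end{equation}
The true labelling $W^{(st)}=e_se_t^T$ with $N=0$ shows that $g_\kappa\ge0$.

We will use the following summaries of $W$:
\[
L(W)=|w|,\qquad V_s(W)=\operatorname{tr}\Lambda_s=\sum_{a\ne b}W^{(ss)}_{ab},\qquad V(W)=\sum_{s\in S}V_s(W).
\]
By \eqref{eq:Z}, we have $|N^{(st)}_{ab}|\le\tau\sqrt{V_sV_t}\le\tau$, and hence $|y-w|\le C\tau V$. Since $\log u<u-1$ for $u\neq1$, there is $\kappa_0>0$ with $\ell(w,w)\le-3\kappa_0|w|$ for all $w\geq0$. Therefore
\begin{equation}\label{eq:key}
\ell(x)+\kappa_0|x|\le-\kappa_0L(W)+C\tau V(W)\qquad\text{on }\mathcal Z(\tau).
\end{equation}
In particular, $g_0(\tau)=O(\tau)$.

The function $g_0$ is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function on $(0,1)$ either vanishes near $0$, or is asymptotic at $0$ to a nonzero multiple of a rational power \cite[Ch.~2--3]{bpr}. We may thus define the \emph{exponent} $\beta=\beta(B,\pi)$ by
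\[
g_0(\tau)\asymp\tau^{2\beta}\qquad(\tau\to0),
\]
with the convention $\tau^\infty=0$. Either $\beta=\infty$, or $\beta$ is rational and at least $1/2$.

\subsection{Assumptions}\label{sec:as}

Assumption \ref{as:sparse} is the usual sparse scaling, with a degree that may grow arbitrarily slowly. Assumption \ref{as:reg} says that a small perturbation of the objective does not change the exponent.

\begin{assumption}\label{as:sparse}
$B$ and $\pi$ are fixed, $\sum_{a,b}\pi_a\pi_bB_{ab}=1$, $\alpha\to0$, and $d\to\infty$.
\end{assumption}

\begin{assumption}\label{as:reg}
For some $\kappa>0$, $g_\kappa(\tau)=O(\tau^{2\beta})$ as $\tau\to0$.
\end{assumption}

Neither $\beta$ nor Assumption \ref{as:reg} is affected by rescaling $B$. The last assumption is used only for maximum likelihood. It requires that, in any correct labelling, a single node cannot be relabelled without changing its connection probabilities.

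\begin{assumption}\label{as:sep}
Let $\phi:S\to[K]$ be any map with $B_{\phi(s)\phi(t)}=B_{st}$ for all $s,t\in S$. Then for each $s\in S$ and $a\ne\phi(s)$, there is $t\in S$ with $B_{a\phi(t)}\ne B_{st}$.
\end{assumption}

\subsection{Results}\label{sec:res}

Theorem \ref{th:rate} shows that the reduced program determines the rate.

\begin{theorem}\label{th:rate}
Under Assumptions \ref{as:sparse} and \ref{as:reg}, the following hold with high probability.
\begin{enumerate}
\item[(a)] If $\beta=\infty$, then $\err(\tilde P)+\err_A(\tilde P)\le e^{-cd}$. If also $d\ge C\log n$, then $\hat X$ puts no mass on incorrect values.
\item[(b)] If $\beta<\infty$ and $d^{\beta+1/2}=o(n)$, then
\[
\err(\tilde P)+\err_A(\tilde P)\asymp d^{-\beta}.
\]
If in addition $\beta>1/2$, then $\err(\tilde P)\asymp d^{-\beta}$.
\end{enumerate}
The upper bounds also hold for $\hat P$.
\end{theorem}

Theorem \ref{th:generic} shows that Assumption \ref{as:reg} is generic within each structure. This includes association schemes, whose matrices have many equal entries.

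\begin{theorem}\label{th:generic}
Fix any structure $\chi$ and any $\pi$. Assumption \ref{as:reg} holds for Lebesgue almost every $(\lambda_1,\dots,\lambda_m)\in(0,\infty)^m$.
\end{theorem}

Theorem \ref{th:ml} is the benchmark against which the relaxation is measured.

\begin{theorem}\label{th:ml}
Under Assumptions \ref{as:sparse} and \ref{as:sep}, $\err(P^{\rm ML})+\err_A(P^{\rm ML})\le e^{-cd}$ with high probability. In particular, both errors vanish when $d\ge C\log n$.
\end{theorem}

Theorem \ref{th:all} shows that every exponent allowed by Theorem \ref{th:rate} occurs, even when maximum likelihood is exponentially accurate. It follows from Theorem \ref{th:overlap}(c) and Lemma \ref{le:chain} below, together with Theorems \ref{th:rate} and \ref{th:ml}.

\begin{theorem}\label{th:all}
For every rational $\beta\ge1/2$ there exist $B$ and $\pi$ such that, whenever $d\to\infty$ and $d^{\beta+1/2}=o(n)$, with high probability
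\[
\err(\tilde P)\asymp d^{-\beta}\qquad\text{and}\qquad\err(P^{\rm ML})\le e^{-cd}.
\]
\end{theorem}

\paragraph{Remark} The lower bounds concern the solution $\hat X$ and its randomized estimate $\tilde P$. We do not determine whether $\hat P$, or labels obtained by further rounding, converge faster. We also make no attempt to optimize the constant in $e^{-cd}$.

\section{Examples}\label{sec:ex}

We now compute $\beta$ for models from the three families in \cite{choi}, and then construct models with arbitrary exponents. Each computation compares $V$ with $L$, using the following lemma. Proofs are in Appendix \ref{app:C}.

\begin{lemma}\label{le:crit}
Let $\gamma\in[0,1]$, and suppose that $V\le CL^\gamma$ on $\mathcal W$, where $L^0=1$.
\begin{enumerate}
\item[(a)] If $\gamma=1$, then $\beta=\infty$.
\item[(b)] Let $\gamma<1$ and $s\in S$. Suppose that $a_1,a_2,a_3$ are distinct classes, and that every entry of $B$ on $\{a_1,a_2,a_3\}^2$ equals $B_{ss}$, except for $B_{a_1a_3}=B_{a_3a_1}<B_{ss}$. Suppose also that for each small $\epsilon>0$, some $W\in\mathcal W$ satisfies
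\[
L(W)\le C\epsilon,\qquad \min\big(W^{(ss)}_{a_1a_2},W^{(ss)}_{a_2a_3}\big)\ge c\epsilon^\gamma .
\]
Then $\beta=1/(2-2\gamma)$.
\end{enumerate}
In both cases Assumption \ref{as:reg} holds.
\end{lemma}

\subsection{Community Structure and Latent Space Models}

If no value $B_{ss}$ with $s\in S$ appears off the diagonal of $B$, then $V\le L$. Lemma \ref{le:crit}(a) gives the following.

\begin{corollary}\label{cor:safe}
Let $B_{ab}$ be a strictly monotone function of the distance from $a$ to $b$, for some metric on $[K]$. Then for every $\pi$, Assumption \ref{as:reg} holds and $\beta=\infty$.
\end{corollary}

The discrete metric gives the community model, so surplus communities do not destroy the exponential rate. The toric metric shows the same for the padding of the latent space in \cite[Sec.~5.3]{choi}, in the sparse scaling and when the nodes lie on the grid.

\subsection{Overlapping Communities}

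In the model of \cite[Sec.~5.2]{choi}, the classes are the pairs $uv\in[k]^2$, where $k\ge2$. For some $p>q>0$,
\begin{equation}\label{eq:rook}
B_{uv,u'v'}=\begin{cases}p&\text{if }u=u'\text{ or }v=v',\\ q&\text{otherwise.}\end{cases}
\end{equation}
We view $S$ as the edge set of a bipartite graph on $k+k$ vertices.

\begin{theorem}\label{th:overlap}
Let Assumption \ref{as:sparse} hold with $B$ given by \eqref{eq:rook}. The following hold for all $p>q$ and all $\pi$ with support $S$.
\begin{enumerate}
\item[(a)] If every edge of $S$ lies in a cycle or a perfect matching of $S$, then $\beta=\infty$. This includes $S=[k]^2$.
\item[(b)] If $k=2$ and $S=\{11,12,22\}$, then $\beta=1$.
\item[(c)] If $k=3$ and $S=\{11,22,33,12\}$, then $\beta=1/2$, and $\err(\tilde P)\asymp d^{-1/2}$ with high probability.
\end{enumerate}
Assumption \ref{as:reg} holds in all three cases, and Assumption \ref{as:sep} holds in (b) and (c).
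\end{theorem}

The eigenvalues of \eqref{eq:rook} are $pk^2-(p-q)(k-1)^2$, $(p-q)(k-1)$ and $q-p$, so $B$ has full rank. Case (c) therefore satisfies the hypotheses of \cite[Theorem 2]{choi}, and shows that its rate for $\tilde P$ cannot be improved.

\subsection{Models with Arbitrary Exponents}\label{sec:chain}

Fix integers $0<r<M$. We use $K=5M-1$ classes, divided into $2M-1$ groups. The \emph{central group} has classes $t_0,\dots,t_M,t_r',t_r''$, and the subscript of a class is its \emph{height}. For each $1\le j<M$ there are two further groups, $j^-$ and $j^+$, each with two classes called \emph{on} and \emph{off}. The following pairs of classes are \emph{incompatible}:
\begin{enumerate}
\item distinct classes in one group, except for $\{t_r,t_r'\}$ and $\{t_r,t_r''\}$;
\item $t_M$ with itself;
\item \emph{off} in $j^-$ or $j^+$ with a class of height $j$;
\item \emph{on} in $j^-$ with a central class of height outside $\{j-1,j\}$, and \emph{on} in $j^+$ with a central class of height outside $\{j,j+1\}$;
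\item \emph{on} in $j^-$ with \emph{on} in $j^+$.
\end{enumerate}
Give each unordered pair of groups, including a group paired with itself, a different positive value. For compatible $a,b$, let $B_{ab}$ be the value of their pair of groups. Give all incompatible pairs one further positive value, smaller than the others. The occupied classes are $t_0$ and all of the \emph{off} classes. Let $\pi$ be any distribution with this support, and normalize $B$ as in Assumption \ref{as:sparse}.

Rules 2, 3 and 5 force a correct labelling to use height $0$. The relaxation only forces the mass at height $j$ to be at most a multiple of the geometric mean of the masses at heights $j\pm1$. An error of size $\epsilon$ at height $M$ then permits a mass of order $\epsilon^{r/M}$ at height $r$.

\begin{lemma}\label{le:chain}
This model satisfies Assumptions \ref{as:reg} and \ref{as:sep}, and $\beta=\dfrac{M}{2(M-r)}$.
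\end{lemma}

Every rational number above $1/2$ has this form. If the empty classes are deleted from $B$, then $V\le L$ and the rate becomes exponential.

\appendix

\section{Proof of Theorems \ref{th:rate} and \ref{th:ml}}\label{app:A}

\subsection{Intermediate Results}

Assumption \ref{as:sparse} is in force throughout this appendix. Let $C_s=\{i:z_i=s\}$ and $n_s=|C_s|$. Let $P_{ij}=\theta_{z_iz_j}$ for all $i,j$, including $i=j$. Fix $\eta\in(0,1)$. In this appendix, constants do not depend on $\eta$ unless they carry it as a subscript.

Call node $i$ \emph{bad} if $|\sum_{j\in C_t}(A_{ij}-P_{ij})|>\eta d$ for some $t\in S$. Let $A'$ be $A$ with all edges at bad nodes removed, and let
\[
\delta=\frac1{nd}\sum_{i\text{ bad}}\big(\deg(i)+d\big).
\]
There are at most $n\delta$ bad nodes, so $\delta<1/n$ implies $\delta=0$. Lemma \ref{le:event} collects the properties of the random graph that we need.

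\begin{lemma}\label{le:event}
With high probability, $\delta\le e^{-c_\eta d}$, $\|A'-P\|\le C\sqrt d$, and for all $s,t\in S$ each of the ratios
\[
\frac{n_s}{n\pi_s},\qquad\frac{\hat\alpha}{\alpha},\qquad\frac1{n_sn_t\theta_{st}}\sum_{i\in C_s,\,j\in C_t}A_{ij}
\]
equals $1+o(1)$.
\end{lemma}

From now on we work on this event, with $n$ large. For $X\in\mathcal X$, define its averages over dyads and over edges by
\begin{equation}\label{eq:avg}
W^{(st)}=\frac1{n_sn_t}\sum_{i\in C_s,\,j\in C_t}X^{(ij)},\qquad
Y^{(st)}=\frac1{n_sn_t\theta_{st}}\sum_{i\in C_s,\,j\in C_t}A_{ij}X^{(ij)}.
\end{equation}
Let $x(X)=(w,y)$, where $w_{str}=\ip{R_r,W^{(st)}}$ and $y_{str}=\ip{R_r,Y^{(st)}}$ for $(s,t,r)\in\mathcal I$.

The next two lemmas compare the full and reduced programs in opposite directions. Lemma \ref{le:down} turns a point of $\mathcal X$ into a point of the reduced program. Apart from $\delta$, its approximation error is relative, which is what allows rates faster than $d^{-1/2}$.

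\begin{lemma}\label{le:down}
Let $\tau_+=C_0/\sqrt d$ for a sufficiently large constant $C_0$. For every $X\in\mathcal X$, with $W$ given by \eqref{eq:avg}, there is $(W',N')\in\mathcal Z(\tau_+)$ such that the entries of $W'-W$ are at most $C\delta$ in absolute value and
\[
|x(W',N')-x(X)|\le C\eta\,|x(X)|+C\delta .
\]
\end{lemma}

Lemma \ref{le:up} lifts a point of the reduced program to the network.

\begin{lemma}\label{le:up}
Let $\tau_-=c_0/\sqrt d$ for a sufficiently small constant $c_0$. For every $(W,N)\in\mathcal Z(\tau_-)$ there is $X\in\mathcal X$ with
\[
|x(X)-x(W,N)|\le o(1)\,|x(W,N)|+C\delta+C\sqrt d/n .
\]
\end{lemma}

We will use the following case of \cite[Theorem 2.1]{llv}. Let a graph have independent edges with probabilities $p_{ij}$, and let $D=n\max p_{ij}$. With probability at least $1-1/n$, the following holds for every set of at most $10n/D$ nodes. If the edges at these nodes are removed, leaving adjacency matrix $A'$ and maximum degree $D'$, then $\|A'-\mathbb EA\|\le C(\sqrt D+\sqrt{D'})$.

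\subsection{Proof of Theorems \ref{th:rate} and \ref{th:ml}}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Each block of $X\in\mathcal X$ sums to one, so
\[
\ip{F,X}-\sum_{i,j}F^{(ij)}_{z_iz_j}=nd\;\ell_n(x(X)),
\]
where
\[
\ell_n(w,y)=\sum_{\mathcal I}\frac{n_sn_t}{n^2}\Big[B_{st}\big(\logit\hat\alpha\lambda_r-\logit\hat\alpha B_{st}\big)y_{str}
+\frac1\alpha\log\frac{1-\hat\alpha\lambda_r}{1-\hat\alpha B_{st}}\,w_{str}\Big].
\]
By Lemma \ref{le:event}, the coefficients of $\ell_n$ and $\ell$ differ by $o(1)$. Let $x=(w,y)=x(\hat X)$, and let $x'=(w',y')$ be the error vector of the pair $(W',N')$ that Lemma \ref{le:down} assigns to $\hat X$.

\emph{Upper bound.} The true labelling is feasible, so $\ell_n(x)\ge0$. Let $\kappa$ be as in Assumption \ref{as:reg}. For all sufficiently small $\eta$,
\begin{equation}\label{eq:basic}
\ell(x')+\kappa|x'|\ \ge\ \ell_n(x)+(\kappa-C\eta-o(1))|x|-C\delta\ \ge\ \tfrac\kappa2|x|-C\delta .
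\end{equation}
The left side is at most $g_\kappa(\tau_+)$. Hence $|x|\le C\delta$ if $\beta=\infty$, and $|x|\le Cd^{-\beta}$ otherwise. When $\beta=\infty$ and $d$ exceeds a large multiple of $\log n$, we have $\delta=0$ and so $x=0$.

\emph{Lower bound.} Assume the conditions of (b), and let $x^*$ attain $g_0(\tau_-)$. Since $\ell(x^*)\geq0$, we have $\kappa|x^*|\le g_\kappa(\tau_-)\le Cd^{-\beta}$. Both $\delta$ and $\sqrt d/n$ are $o(d^{-\beta})$. Lemma \ref{le:up} therefore gives $X\in\mathcal X$ with $|x(X)-x^*|=o(d^{-\beta})$. By optimality of $\hat X$,
\[
\ell_n(x)\ge\ell_n(x(X))\ge g_0(\tau_-)-o(d^{-\beta})\ge2c_1d^{-\beta}
\]
for a constant $c_1>0$. Thus $|x|\asymp d^{-\beta}$. Since the constants so far do not depend on $\eta$, we can fix $\eta$ so small that Lemma \ref{le:down} also gives
\begin{equation}\label{eq:gain}
\ell(x')\ge c_1d^{-\beta}.
\end{equation}

Now let $\beta>1/2$ and $\sigma\in(0,1)$. The pair $(W',\sigma N')$ belongs to $\mathcal Z(\sigma\tau_+)$, and its error vector is $\sigma x'+(1-\sigma)(w',w')$. By \eqref{eq:gain},
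\[
\sigma c_1d^{-\beta}-C|w'|\le g_0(\sigma\tau_+)\le C\sigma^{2\beta}d^{-\beta}.
\]
A small constant $\sigma$ gives $|w'|\ge cd^{-\beta}$. As $|w-w'|\le C\delta$, we obtain $|w|\asymp d^{-\beta}$.

\emph{Passing to the estimators.} Let $\mathcal E_{ij}$ be the mass that $\hat X^{(ij)}$ puts on $\{(a,b):B_{ab}\ne B_{z_iz_j}\}$. Then $\sum_{i,j}\mathcal E_{ij}\asymp n^2|w|$ and $\sum_{i,j}A_{ij}\mathcal E_{ij}\asymp nd|y|$. Condition on $A$, $z$ and $\hat X$. The errors of $\tilde P$ are then independent Bernoulli variables with means $\mathcal E_{ij}$. So $\err(\tilde P)$ has mean between $c|w|-C/n$ and $C|w|$, and $\err_A(\tilde P)$ has mean of order $|y|$. Both variances are at most $C|x|/(nd)$.

Markov's inequality now proves (a). In (b), both $1/n$ and the standard deviations are $o(d^{-\beta})$, so Chebyshev's inequality applies. Finally, $\hat P_{ij}$ can be incorrect only if $\mathcal E_{ij}\ge1/2$, which gives the upper bounds for $\hat P$.
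\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ml}]
Let $X^{(ij)}=e_{z'_i}e_{z'_j}^T$, where $z'$ solves \eqref{eq:ml}. Then \eqref{eq:avg} gives $W^{(st)}=p_sp_t^T$, where $p_s$ is the empirical distribution of $z'$ on $C_s$. Choose $\phi(s)$ with $p_s(\phi(s))\ge1/K$.

Suppose that $L(W)<K^{-2}$. Then $B_{\phi(s)\phi(t)}=B_{st}$ for all $s,t\in S$. Assumption \ref{as:sep} gives $p_s(a)/K\le L(W)$ for every $a\ne\phi(s)$, and hence
\[
V_s(W)=1-\|p_s\|^2\le2K^2L(W).
\]
This bound is trivial if $L(W)\ge K^{-2}$. The pair given by Lemma \ref{le:down} thus satisfies $V(W')\le CL(W')+C\delta$. By \eqref{eq:key}, its error vector satisfies $\ell(x')+\kappa_0|x'|\le C\delta$ for large $d$. Since $\ell_n(x(X))\ge0$, inequality \eqref{eq:basic} applies with $\kappa=\kappa_0$ and gives $|x(X)|\le C\delta$. Both errors of $P^{\rm ML}$ are at most $C|x(X)|$.
\end{proof}

\subsection{Proof of Lemmas \ref{le:event}, \ref{le:down}, and \ref{le:up}}

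\begin{proof}[Proof of Lemma \ref{le:event}]
The three ratios converge by Chebyshev's inequality. Condition on $z$. By Bernstein's inequality, each node is bad with probability at most $Ce^{-4c_\eta d}$ for some $c_\eta>0$. Since $\mathbb E(\deg(i)+d)^2\le Cd^2$, the Cauchy--Schwarz inequality gives $\mathbb E\delta\le Ce^{-2c_\eta d}$. Markov's inequality gives the bound on $\delta$.

The number of bad nodes is then $o(n/d)$, and all degrees in $A'$ are at most $Cd$. The bound on $\|A'-P\|$ follows from the quoted theorem of \cite{llv} and $\|P-\mathbb EA\|\le C\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:down}]
Write $X^{(ij)}=G_i^TG_j$. The vectors $G_i\one$ have all their inner products equal to one, so they equal a common unit vector $v_0$. Let $\bar G_s$ be the average of $G_i$ over $C_s$, and let $\Xi_i=G_i-\bar G_{z_i}$. Then $W^{(st)}=\bar G_s^T\bar G_t$, and $W\in\mathcal W$.

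Since $X^{(ii)}$ is symmetric and nonnegative, $X^{(ii)}\preceq\diag(X^{(ii)}\one)$. The vectors $X^{(ii)}\one=G_i^Tv_0$ average over $C_s$ to $W^{(ss)}\one$. Hence
\begin{equation}\label{eq:cov}
\frac1{n_s}\sum_{i\in C_s}\Xi_i^T\Xi_i=\frac1{n_s}\sum_{i\in C_s}X^{(ii)}-W^{(ss)}\preceq\Lambda_s .
\end{equation}
Define the symmetric matrix $N$ by
\[
N^{(st)}=\frac1{n_sn_t\theta_{st}}\sum_{i\in C_s,\,j\in C_t}(A'-P)_{ij}\,\Xi_i^T\Xi_j .
\]
For $u,v\in\mathbb R^K$,
\[
|u^TN^{(st)}v|\le\frac{\|A'-P\|}{n_sn_t\theta_{st}}\Big(\sum_{i\in C_s}\|\Xi_iu\|^2\Big)^{1/2}\Big(\sum_{j\in C_t}\|\Xi_jv\|^2\Big)^{1/2}.
\]
By \eqref{eq:cov} and Lemma \ref{le:event}, the pair $(W,N)$ satisfies \eqref{eq:Z} with $\tau=\tau_+$.

We next compare $W+N$ with $Y$. For $i\in C_s$ and $j\in C_t$,
\begin{equation}\label{eq:anova}
X^{(ij)}=G_i^T\bar G_t+\bar G_s^TG_j-W^{(st)}+\Xi_i^T\Xi_j .
\end{equation}
The matrices $G_i^T\bar G_t$, $\bar G_s^TG_j$ and $W^{(st)}$ are averages of blocks of $X$. Their entries lie in $[0,1]$, and so those of $\Xi_i^T\Xi_j$ lie in $[-2,2]$. Multiply \eqref{eq:anova} by $A_{ij}-P_{ij}$ and sum over $C_s\times C_t$. The left side becomes $n_sn_t\theta_{st}(Y^{(st)}-W^{(st)})$.

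In the first term on the right, sum over $j$ first. Since $G_i^T\bar G_t\geq0$, the nodes $i$ that are not bad contribute at most $\eta d\,n_sW^{(st)}$ in absolute value, entry by entry. The bad nodes contribute at most $Cnd\delta$ to each entry. The second and third terms are bounded in the same way. In the fourth term, replacing $A$ by $A'$ changes each entry by at most $Cnd\delta$. Dividing by $n_sn_t\theta_{st}\asymp nd$, we find a constant $C_1$ with
\begin{equation}\label{eq:rel}
\pm(Y-W-N)\le C_1\eta W+C_1\delta J .
\end{equation}

Set $\epsilon=K^2C_1\delta$ and
\[
W'=(1-\epsilon)W+\epsilon J/K^2,\qquad N'=\frac{1-\epsilon}{1+C_1\eta}N .
\]
Then $W'\in\mathcal W$. Its Laplacians dominate $(1-\epsilon)\Lambda_s$, so \eqref{eq:Z} still holds. By \eqref{eq:rel},
\[
W'+N'\ge\frac{1-\epsilon}{1+C_1\eta}\big[(1+C_1\eta)W+N+C_1\delta J\big]\ge\frac{1-\epsilon}{1+C_1\eta}Y\ge0 .
\]
Thus $(W',N')\in\mathcal Z(\tau_+)$. The entries of $N$ are bounded by $\tau_+$, and \eqref{eq:rel} gives $\pm N\le C(W+Y+\delta J)$. It follows that
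\[
\pm(W'+N'-Y)\le C\eta(W+Y)+C\delta J .
\]
Summing over the entries with incorrect values completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:up}]
Define
\[
X_0^{(ij)}=W^{(z_iz_j)}+(A'-P)_{ij}N^{(z_iz_j)}+1\{i=j\}\Lambda_{z_i}.
\]
Since $\Lambda_t\one=0$, condition \eqref{eq:Z} gives $N^{(st)}\one=0$. So every block of $X_0$ sums to one.

Condition \eqref{eq:Z} also gives $N^{(st)}=\tau_-\Lambda_s^{1/2}O_{st}\Lambda_t^{1/2}$ with $\|O_{st}\|\le1$. Take $u_1,\dots,u_n\in\mathbb R^K$, and put $q_s=\sum_{i\in C_s}u_i^T\Lambda_su_i$. The operator norm is multiplicative under Kronecker products, so
\[
\Big|\sum_{i,j}(A'-P)_{ij}\,u_i^TN^{(z_iz_j)}u_j\Big|\le\tau_-\|A'-P\|\sum_{s,t}\sqrt{q_sq_t}\le\sum_sq_s
\]
if $c_0$ is small. The last two terms of $X_0$ therefore have a positive semidefinite sum. The first term is positive semidefinite because $W$ is. Hence $X_0\succeq0$.

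Apart from the term $-P_{ij}N^{(z_iz_j)}$, each block of $X_0$ is one of the nonnegative matrices $W^{(st)}$, $W^{(st)}+N^{(st)}$ and $\diag(W^{(ss)}\one)$. Every entry of $X_0$ is thus at least $-C\alpha\tau_-$. Consequently $X=(1-\epsilon)X_0+\epsilon J/K^2$ belongs to $\mathcal X$ for some $\epsilon\le C\sqrt d/n$.

The average of $X^{(ij)}$ over $C_s\times C_t$ is $W^{(st)}+O(\alpha\tau_-+1/n+\epsilon)$. On each edge of $A'$ between these classes, $X^{(ij)}=W^{(st)}+N^{(st)}+O(\sqrt d/n)$. At most $nd\delta$ edges of $A$ are missing from $A'$. The claim follows from the edge counts in Lemma \ref{le:event}.
\end{proof}

\section{Proof of Theorem \ref{th:generic}}\label{app:B}

\begin{proof}[Proof of Theorem \ref{th:generic}]
Let $\lambda$ range over positive vectors with distinct coordinates, and write $\ell_\lambda$ for $\ell$. Let $\Phi(\tau)$ be the set of error vectors of pairs in $\mathcal Z(\tau)$. It contains $0$, lies in the nonnegative orthant, and does not depend on $\lambda$. For $b\in\mathbb Q\cup\{\infty\}$, let $\mathcal P_b$ be the set of linear functionals $h$ with
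\[
\max_{x\in\Phi(\tau)}h(x)=O(\tau^{2b})\qquad(\tau\to0).
\]
This is a convex cone containing every functional with nonpositive coefficients.

By definition $\ell_\lambda\in\mathcal P_\beta$, where $\beta$ is the exponent at $\lambda$. If $\ell_\lambda$ is an interior point, then Assumption \ref{as:reg} holds, because $|x|$ is linear on the orthant. There are countably many values of $b$. It therefore suffices to show that each of the Borel sets $\mathcal N_b=\{\lambda:\ell_\lambda\in\partial\mathcal P_b\}$ is null.

Fix $\lambda\in\mathcal N_b$. A supporting hyperplane of the cone at $\ell_\lambda$ gives a vector $x=(w,y)\ne0$ with
\begin{equation}\label{eq:support}
\ell_\lambda(x)=0,\qquad h(x)\le0\quad\text{for all }h\in\overline{\mathcal P_b}.
\end{equation}
Taking $h$ with nonpositive coefficients shows that $x\ge0$. The smooth function $\psi(\lambda')=\ell_{\lambda'}(x)$ vanishes at $\lambda$ and is nonpositive on $\mathcal N_b$. We claim that $\nabla\psi(\lambda)\ne0$. Granting this, $\mathcal N_b$ has upper density at most $1/2$ at each of its points, and it is null by the Lebesgue density theorem.

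Suppose that $\nabla\psi(\lambda)=0$. For $q\ne r$, let $\bar w_{qr}=\sum_{\chi(s,t)=q}\pi_s\pi_tw_{str}$, and define $\bar y_{qr}$ in the same way. Then
\[
\psi(\lambda)=\sum_{q\ne r}\Big[\lambda_q\log\frac{\lambda_r}{\lambda_q}\,\bar y_{qr}-(\lambda_r-\lambda_q)\bar w_{qr}\Big].
\]
The derivative in the direction $\one$ is
\[
\sum_{q\ne r}\Big(\frac{\lambda_q}{\lambda_r}-1-\log\frac{\lambda_q}{\lambda_r}\Big)\bar y_{qr}.
\]
All of its coefficients are positive, so $y=0$ and $w\neq0$. The vanishing of the partial derivatives now says that $\sum_r\bar w_{qr}=\sum_r\bar w_{rq}$ for every $q$. That is, $\bar w$ is a nonzero circulation on $[m]$.

Among the indices with positive outflow, let $q$ have the smallest value $\lambda_q$. If $\bar w_{qr}>0$, then $r$ has positive inflow, hence positive outflow, and so $\lambda_r>\lambda_q$. Let $T$ be the linear map that replaces $y_{str}$ by $w_{str}$ whenever $\chi(s,t)=q$. It maps $\Phi(\tau)$ into itself, because the corresponding blocks of $N$ may be set to zero. Hence $h\mapsto h\circ T$ preserves $\mathcal P_b$ and its closure, and \eqref{eq:support} gives $\ell_\lambda(Tx)\le0$. However,
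\[
\ell_\lambda(Tx)=\ell_\lambda(x)+\sum_{r\neq q}\lambda_q\log\frac{\lambda_r}{\lambda_q}\,\bar w_{qr}>0 .
\]
This contradiction proves the claim.
\end{proof}

\section{Proof of Lemma \ref{le:crit}, Theorem \ref{th:overlap}, and Lemma \ref{le:chain}}\label{app:C}

\subsection{Proof of Lemma \ref{le:crit}}

\begin{proof}
By \eqref{eq:key}, $g_{\kappa_0}(\tau)\le\sup_{L\ge0}(C\tau L^\gamma-\kappa_0L)$. If $\gamma=1$, this is zero for small $\tau$, which proves (a). If $\gamma<1$, it is $O(\tau^{1/(1-\gamma)})$, and it remains to prove a matching lower bound on $g_0$.

Let $\tau\le1/2$ and take $W$ as in (b). Put $\nu=c\epsilon^\gamma$, $\zeta=\tau\nu/2$, $f=e_{a_1}-e_{a_2}$ and $h=e_{a_3}-e_{a_2}$. Let $W'=W$ and $N=0$ outside block $(s,s)$, and let
\[
W'^{(ss)}=W^{(ss)}+\zeta(f+h)(f+h)^T,\qquad N^{(ss)}=-\zeta(fh^T+hf^T).
\]
The only entries of $W$ that decrease are those at $\{a_1,a_2\}$ and $\{a_2,a_3\}$, and they remain at least $\nu-2\zeta\ge\nu/2$. So $W'\in\mathcal W$, and its Laplacian at $s$ dominates $\frac\nu2(ff^T+hh^T)$. The Cauchy--Schwarz inequality in $\mathbb R^2$ gives \eqref{eq:Z}, since $2\zeta/\nu=\tau$. Moreover
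\[
W'^{(ss)}+N^{(ss)}=W^{(ss)}+\zeta(ff^T+hh^T)\ge0 .
\]
Thus $(W',N)\in\mathcal Z(\tau)$.

On entries with incorrect values, $W'+N$ agrees with $W$. The matrix $W'$ has an additional mass $2\zeta$ at the value $B_{a_1a_3}$. Therefore
\[
g_0(\tau)\ge2\zeta\pi_s^2(B_{ss}-B_{a_1a_3})-CL(W)\ge c\tau\epsilon^\gamma-C\epsilon .
\]
Taking $\epsilon=(c'\tau)^{1/(1-\gamma)}$ with $c'$ small gives $g_0(\tau)\ge c\tau^{1/(1-\gamma)}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:overlap}}

We use the decomposition of the association scheme, as in \cite[Sec.~4]{choi}. For $j=0,1,2$, let $H_j$ indicate the pairs of classes that differ in exactly $j$ coordinates. For $W\in\mathcal W$, let $\mu_j^{st}=\ip{H_j,W^{(st)}}$, and define $S\times S$ matrices by
\[
U_{st}=\mu_0^{st}+\frac{k-2}{2k-2}\mu_1^{st}-\frac{\mu_2^{st}}{k-1},\qquad
U'_{st}=\mu_0^{st}-\frac{\mu_1^{st}}{k-1}+\frac{\mu_2^{st}}{(k-1)^2}.
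\]
With $\Pi=I-J/k$, the projections of the scheme are
\[
E_0=\tfrac Jk\otimes\tfrac Jk,\qquad E_1=\Pi\otimes\tfrac Jk+\tfrac Jk\otimes\Pi,\qquad E_2=\Pi\otimes\Pi .
\]
The entries $U_{st}$ and $U'_{st}$ are fixed positive multiples of $\ip{E_1,W^{(st)}}$ and $\ip{E_2,W^{(st)}}$. Hence $U,U'\succeq0$. Conversely, let probability vectors $\mu^{st}=\mu^{ts}$ be given for which $U,U'\succeq0$. Then
\begin{equation}\label{eq:scheme}
W^{(st)}=\sum_{j=0}^2\mu_j^{st}\frac{H_j}{\ip{H_j,J}}=\frac1{k^2}\big(E_0+U_{st}E_1+U'_{st}E_2\big)
\end{equation}
defines an element of $\mathcal W$. Note that $V_s=\mu_1^{ss}+\mu_2^{ss}$. We will apply Lemma \ref{le:crit}(b) with $(a_1,a_2,a_3)=(11,12,22)$ and $s=12$.

\begin{proof}[Proof of Theorem \ref{th:overlap}]
(a) Let $\xi\in\mathbb R^S$ be the indicator of a perfect matching, or a vector that alternates between $1$ and $-1$ along a cycle and vanishes elsewhere. Let $U^*$ be the value of $U$ at the true labelling. If $s$ and $t$ agree in $i$ coordinates, then $U^*_{st}=\frac k{2k-2}(i-2/k)$. Viewing $\xi$ as a $k\times k$ array, we get
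\[
\xi^TU^*\xi=\frac k{2k-2}\Big[\sum_u\Big(\sum_v\xi_{uv}\Big)^2+\sum_v\Big(\sum_u\xi_{uv}\Big)^2-\frac2k\Big(\sum_{u,v}\xi_{uv}\Big)^2\Big]=0 .
\]
Now take any $W\in\mathcal W$. On the diagonal, $U_{ss}\le U^*_{ss}-V_s/2$. If $s$ and $t$ agree in exactly one coordinate, then $\xi_s\xi_t\le0$ and $U_{st}\ge U^*_{st}-2\mu_2^{st}$. If they agree in none, then $|U_{st}-U^*_{st}|\le2(\mu_0^{st}+\mu_1^{st})$. The masses in these last two bounds are counted by $L$. From $\xi^T(U-U^*)\xi\ge0$ we obtain
\begin{equation}\label{eq:cert}
\sum_s\xi_s^2V_s\le4L .
\end{equation}
Under the hypothesis of (a) this gives $V\le CL$, and Lemma \ref{le:crit}(a) applies.

(b) Number the classes $11,12,22$ as $1,2,3$. Here $U=\mu_0-\mu_2$ and $U'=1-2\mu_1$. Write $U$ as the Gram matrix of vectors $u_1,u_2,u_3$, which have norm at most one. Since $U_{13}\le-1+2L$, we have $\|u_1+u_3\|\le2\sqrt L$, and so $U_{12}+U_{32}\le2\sqrt L$. As $\mu_2^{12}+\mu_2^{32}\le L$, it follows that $\mu_0^{12}+\mu_0^{32}\le C\sqrt L$. Hence $U'_{12}$ and $U'_{32}$ are at most $-1+C\sqrt L$.

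The matrix $U'$ is positive semidefinite with diagonal at most one, so $U'_{ss}\ge(U'_{st})^2$. This gives $U'_{ss}\ge1-C\sqrt L$ for all three classes. Together with $\mu_2^{ss}\le L$, it proves that $V\le C\sqrt L$.

For the converse, let $h=\sqrt\epsilon\le1/2$ and take
\begin{gather*}
\mu^{11}=\mu^{33}=(1,0,0),\qquad\mu^{22}=(1-h,h,0),\\
\mu^{12}=\mu^{23}=(h,1-h,0),\qquad\mu^{13}=(2h^2,0,1-2h^2).
\end{gather*}
Both $U$ and $U'$ have the form $\left[\begin{smallmatrix}1&a&b\\a&e&a\\b&a&1\end{smallmatrix}\right]$, which is positive semidefinite when $|b|\le1$, $e\ge0$ and $(1+b)e\ge2a^2$. For $U$ the parameters are $(a,b,e)=(h,4h^2-1,1-h)$, and for $U'$ they are $(2h-1,1,1-2h)$. Both satisfy these conditions. The matrix \eqref{eq:scheme} has $L=4\epsilon$ and $\mu_1^{22}=\sqrt\epsilon$. Lemma \ref{le:crit}(b) applies with $\gamma=1/2$, and gives $\beta=1$.

(c) Number the classes $11,22,33,12$ as $1,2,3,4$. Take the vectors $\mu^{st}$ of the true labelling, but change $\mu^{44}$ to $(\frac34,\frac14,0)$. Then $L=0$, and
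\[
U=\begin{bmatrix}\frac32I-\frac12J&v\\v^T&\frac{13}{16}\end{bmatrix},\qquad
U'=\begin{bmatrix}\frac34I+\frac14J&v'\\v'^T&\frac58\end{bmatrix},
\]
where $v=(\frac14,\frac14,-\frac12)^T$ and $v'=(-\frac12,-\frac12,\frac14)^T$. The upper left blocks are positive semidefinite. They send $(0,0,-\frac12)^T$ to $v$ and $(-\frac12,-\frac12,\frac12)^T$ to $v'$, respectively. The Schur complements are therefore $\frac{13}{16}-\frac14$ and $\frac58-\frac58$, so $U,U'\succeq0$. Lemma \ref{le:crit}(b) applies with $\gamma=0$, and gives $\beta=1/2$. The degree condition of Theorem \ref{th:rate}(b) is then just $\alpha\to0$.

It remains to bound $\err(\tilde P)$ itself from below. Let $(W,N)\in\mathcal Z(\tau)$. Classes $1,2,3$ form a perfect matching, so \eqref{eq:cert} gives $V_1+V_2+V_3\le4L$. The entries of $N^{(st)}$ are thus $O(\tau\sqrt L)$ unless $s=t=4$. For $s=t=4$, the coefficient of $y$ in $\ell$ is $\pi_4^2\,p\log(q/p)<0$. Hence
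\[
\ell(x(W,N))\le CL+C\tau\sqrt L\le CL+C\tau^2 .
\]
Apply this to the pair $(W',N')$ in the proof of Theorem \ref{th:rate}. With \eqref{eq:gain}, it gives $|w'|\ge cd^{-1/2}$, and so $|w|\asymp d^{-1/2}$. The last step of that proof yields $\err(\tilde P)\asymp d^{-1/2}$.

Finally, we check Assumption \ref{as:sep} in (b) and (c). The matrix $B$ is invariant under permuting the values of either coordinate, and under exchanging the coordinates. The classes $\phi(uu)$ differ from one another in both coordinates, so we may assume that $\phi(uu)=uu$. Then $\phi(12)\in\{12,21\}$, so we may assume that $\phi$ is the identity. The entries of row $uv$ of $B$ in columns $11,\dots,kk$ determine the set $\{u,v\}$. Rows $12$ and $21$ differ in column $12$. Thus no other row agrees on $S$ with an occupied row.
\end{proof}

\subsection{Proof of Lemma \ref{le:chain}}

\begin{proof}
Each group contains one occupied class $s$, and we denote the group by $D_s$. The occupied classes are mutually compatible, and $B_{ab}=B_{ss}$ only if $a,b\in D_s$. We verify Lemma \ref{le:crit}(b) with $\gamma=r/M$, $s=t_0$ and $(a_1,a_2,a_3)=(t_r',t_r,t_r'')$. As in the proof of Lemma \ref{le:down}, an element of $\mathcal W$ is the Gram matrix of vectors indexed by $(s,a)\in S\times[K]$. For each $s$, these vectors sum to the same unit vector $v_0$.

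\emph{The bound $V\le CL^{r/M}$.} The marginal $W^{(ss)}\one$ has mass at most $L$ outside $D_s$. For each $a\notin D_s$, add the vector $(s,a)$ to the vector $(s,s)$ and then replace it by zero. This preserves feasibility and changes each entry of $W$ by $O(L)$. We may therefore assume that the vector $(s,a)$ vanishes unless $a\in D_s$, and refer to it as the vector of $a$.

Let $\nu_l$ be the marginal mass of height $l$ in the central group. By rules 1 and 2,
\[
V\le L+\nu_r,\qquad\nu_M\le L .
\]
Keeping this value of $L$, add $\Lambda_s$ to each diagonal block. The matrix remains feasible, and its marginals and off-diagonal blocks do not change. The vectors within each group are now orthogonal. Let $f_l$ be the sum of the vectors of height $l$. The $f_l$ are orthogonal, sum to $v_0$, and satisfy $\|f_l\|^2=\nu_l$.

Fix $1\le j<M$, and let $u^\pm$ be the vector of \emph{on} in $j^\pm$. Write $u^\pm=\sum_lp_l^\pm f_l+\xi^\pm$, with $\xi^\pm$ orthogonal to every $f_l$. By nonnegativity of the Gram matrix, we can take $p^\pm_l\in[0,1]$. Since $\|u^\pm\|^2=\ip{u^\pm,v_0}$, rules 3 and 4 give
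\[
\|\xi^\pm\|^2=\sum_l\nu_lp_l^\pm(1-p_l^\pm)\le\nu_{j\pm1}+L .
\]
Rule 3 also gives $\nu_j(1-p_j^-)+\nu_j(1-p_j^+)\le L$. By rule 5,
\[
L\ge\ip{u^-,u^+}\ge\nu_jp_j^-p_j^+-\|\xi^-\|\|\xi^+\|\ge\nu_j-L-\sqrt{(\nu_{j-1}+L)(\nu_{j+1}+L)} .
\]
For $\epsilon>L$, put $\bar\nu_l=\nu_l+\epsilon$. Then
\[
\bar\nu_j\le3\epsilon+\sqrt{\bar\nu_{j-1}\bar\nu_{j+1}}\le4\sqrt{\bar\nu_{j-1}\bar\nu_{j+1}},
\]
so the sequence $\log\bar\nu_l+l^2\log4$ is convex. It follows that
\[
\bar\nu_r\le C\bar\nu_0^{\,1-r/M}\bar\nu_M^{\,r/M}\le C(1+\epsilon)(2\epsilon)^{r/M}.
\]
Letting $\epsilon\downarrow L$ proves the bound.

\emph{A matching feasible point.} For small $\epsilon>0$, let $\nu$ be the distribution on $\{0,\dots,M\}$ with $\nu_l\propto4^{l^2}\epsilon^{l/M}$. Then $\nu_l\asymp\epsilon^{l/M}$ and $\nu_{j-1}\nu_{j+1}=16\nu_j^2$. Choose mutually orthogonal vectors $f_0,\dots,f_M,h_1,\dots,h_{M-1},f_*$ with
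\[
\|f_l\|^2=\nu_l,\qquad\|h_j\|=1,\qquad\|f_*\|^2=\nu_r,
\]
and let $v_0=\sum_{l=0}^Mf_l$. Assign $f_l$ to $t_l$ for $l\ne r$. Assign $f_r/2$ to $t_r$, $(f_r+f_*)/4$ to $t_r'$, and $(f_r-f_*)/4$ to $t_r''$. In group $j^\pm$, assign
\[
u_j^\pm=f_j+\tfrac12f_{j\pm1}\pm\tfrac12\sqrt{\nu_{j\pm1}}\,h_j
\]
to \emph{on}, and $v_0-u_j^\pm$ to \emph{off}. The vectors of each group sum to $v_0$.

We check the inner products. Within the central group they are nonnegative. The vectors of $t_r'$ and $t_r''$ are orthogonal, and each has inner product $\nu_r/8$ with the vector of $t_r$. Within $j^\pm$ the two vectors are orthogonal, because $\|u_j^\pm\|^2=\nu_j+\nu_{j\pm1}/2=\ip{u_j^\pm,v_0}$. Between $j^-$ and $j^+$,
\begin{align*}
\ip{u_j^-,u_j^+}&=\nu_j-\tfrac14\sqrt{\nu_{j-1}\nu_{j+1}}=0,\\
\ip{u_j^\pm,v_0-u_j^\mp}&=\nu_j+\tfrac12\nu_{j\pm1}\geq0,\\
\ip{v_0-u_j^-,v_0-u_j^+}&=1-2\nu_j-\tfrac12(\nu_{j-1}+\nu_{j+1})\ge\tfrac12(\nu_{j-1}+\nu_{j+1})-\nu_j\ge0 .
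\end{align*}
Between any other two groups, only the coefficients of $f_0,\dots,f_M$ contribute. These coefficients are nonnegative, and they vanish where rules 3 and 4 require.

The Gram matrix therefore belongs to $\mathcal W$. Its only mass on incorrect values is at the pair $(t_M,t_M)$, so $L=\nu_M\le C\epsilon$. The two entries in Lemma \ref{le:crit}(b) equal $\nu_r/8\ge c\epsilon^{r/M}$. Hence Assumption \ref{as:reg} holds, and $\beta=1/(2-2r/M)$.

\emph{Assumption \ref{as:sep}.} If $\phi$ preserves the entries of $B$ on $S$, then $\phi(s)\in D_s$ and the classes $\phi(s)$ are mutually compatible. Rule 2 excludes height $M$ for $\phi(t_0)$. Rules 3 and 5 exclude heights $1,\dots,M-1$. Thus $\phi(t_0)=t_0$. Since $r\ge1$, rule 1 now gives $B_{a\phi(s)}\ne B_{ss}$ for every $s\in S$ and $a\ne\phi(s)$. This is the required condition with $t=s$.
\end{proof}

\end{document}
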